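\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ca}{C_\alpha}
\newcommand{\Ct}{\widetilde{C}_\alpha}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\opint}{\left]-1,1\right[}

\begin{document}

\title{\textsc{A short proof of the projection formula for
rectangular hyperbolic paraboloids}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke, Krishan Lal and Wang determined all nearest points on a rectangular
hyperbolic paraboloid in Hilbert space. We derive their theorem, including
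its set-valued cases, from one sum-of-squares identity and one application of
the intermediate value theorem. The argument needs no separate existence proof,
no Lagrange multiplier rule and no comparison of candidates.
It is valid in every nonzero real inner product space.
\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:}
Primary 41A50; Secondary 46C05, 90C20, 90C26.

\noindent\textbf{Keywords:}
bilinear constraint, hyperbolic paraboloid, nearest point, sum of squares.

\section{Introduction}

Our standing assumption is that
\[
\boxed{\text{$X\neq\{0\}$ is a real inner product space,\quad
$\alpha\in\RR\smallsetminus\{0\}$,\quad $\beta>0$.}}
\]
The space $Z:=X\times X\times\RR$ carries the inner product whose norm is given by
$\|(u,v,\gamma)\|^2=\|u\|^2+\|v\|^2+\beta^2\gamma^2$.
We are concerned with the rectangular hyperbolic paraboloid
\[
\boxed{\Ct:=\menge{(u,v,\gamma)\in Z}{\|u\|^2-\|v\|^2=2\alpha\gamma}}
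\]
and its rotated copy
$\Ca:=\menge{(x,y,\gamma)\in Z}{\scal{x}{y}=\alpha\gamma}$.

Elser \cite[Appendix~B]{Elser} gave the projection of a generic point onto
$\Ca$ and used it to train neural networks.
Bauschke, Krishan Lal and Wang \cite[Theorem~3.1]{BLW} proved a formula that
covers every point when $X$ is a Hilbert space, and they later solved the cubic
equations that occur in it \cite{cubics}.
Their proof first shows that a nearest point exists. It then lists
stationary points by the Lagrange multiplier rule, and compares their distances
in a nested case analysis.

Our aim is a short, self-contained proof of the same theorem.
We construct one point of $\Ct$ and write the excess squared distance of every
other point as a sum of three squares. This yields existence, optimality and
the whole set of nearest points at once.

The principle behind the identity is not new. It is the sufficiency half of
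the optimality conditions for trust region problems; see Mor\'e and Sorensen
\cite{MS} and Mor\'e \cite{More}. Our endpoint cases correspond to the
``hard case'' of that literature.
Closest to our approach are Albers, Critchley and Gower \cite{ACG}, who treat
all quadrics in $\RR^n$ by passing to a canonical form, reducing the dimension,
and then applying this principle. Their Lemma~8.1 is a finite-dimensional
counterpart of Proposition~\ref{p:key} below.
In Hilbert space, the identity appears in the work of Gonzalez Zerbo, Maestripieri and
Mart\'inez Per\'ia \cite[Lemma~3.2]{GMM}. Their existence theory, however, takes the
linear part of the constraint in the range of the quadratic part, which excludes
paraboloids. What this note adds is the observation that for $\Ct$ the
identity applies directly, in any dimension, and that the eight cases of
\cite{BLW} are decided by the two endpoint values of one visibly decreasing function.
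No result from these papers is used in our proofs.

Section~\ref{s:aux} contains the identity, and Section~\ref{s:main} the theorem,
its proof and an example. Section~\ref{s:further} transfers the formula to $\Ca$.

For $S\subseteq Z$, we write $P_S(z_0)$ for the set of all points of $S$ nearest to
$z_0$. From now on $z_0=(u_0,v_0,\gamma_0)\in Z$ is fixed, and we abbreviate
\[
\gamma_\lambda:=\gamma_0+\frac{\lambda\alpha}{\beta^2}\qquad(\lambda\in\RR).
\]

\section{An auxiliary result}
\label{s:aux}

\begin{proposition}
\label{p:key}
Let $\lambda\in[-1,1]$, and suppose that the set
\[
K_\lambda:=\menge{(u,v,\gamma)\in\Ct}
{(1+\lambda)u=u_0,\ \ (1-\lambda)v=v_0,\ \ \gamma=\gamma_\lambda}
\]
is nonempty. Then $P_{\Ct}(z_0)=K_\lambda$.
\end{proposition}

\begin{proof}
Fix $\bar z=(\bar u,\bar v,\bar\gamma)\in K_\lambda$, so that
$\bar z-z_0=\lambda(-\bar u,\bar v,\alpha/\beta^2)$.
For every $z=(u,v,\gamma)\in\Ct$,
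\begin{align*}
2\scal{z-\bar z}{\bar z-z_0}
&=\lambda\big(-2\scal{u-\bar u}{\bar u}+2\scal{v-\bar v}{\bar v}
+2\alpha\gamma-2\alpha\bar\gamma\big)\\
&=\lambda\big(\|u-\bar u\|^2-\|v-\bar v\|^2\big),
\end{align*}
because $2\alpha\gamma=\|u\|^2-\|v\|^2$ and
$2\alpha\bar\gamma=\|\bar u\|^2-\|\bar v\|^2$.
Adding $\|z-\bar z\|^2$ gives
\begin{equation}
\label{e:sos}
\|z-z_0\|^2-\|\bar z-z_0\|^2
=(1+\lambda)\|u-\bar u\|^2+(1-\lambda)\|v-\bar v\|^2
+\beta^2(\gamma-\bar\gamma)^2.
\end{equation}
The three terms on the right are nonnegative. They all vanish exactly when
$(1+\lambda)(u-\bar u)=0$, $(1-\lambda)(v-\bar v)=0$ and $\gamma=\bar\gamma$,
that is, when $z\in K_\lambda$.
\end{proof}

\section{Projection onto the paraboloid in standard form}
\label{s:main}

\begin{theorem}
\label{t:main}
\textbf{(Bauschke--Krishan Lal--Wang)} (See \cite[Theorem~3.1]{BLW}.)
The set $P:=P_{\Ct}(u_0,v_0,\gamma_0)$ is given as follows.
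\begin{enumerate}[(i)]
\item Let $u_0\neq0$ and $v_0\neq0$, and put $p:=\|u_0\|^2-\|v_0\|^2$ and
$q:=\|u_0\|^2+\|v_0\|^2$. Then
$P=\big\{\big(\frac{u_0}{1+\lambda},\frac{v_0}{1-\lambda},\gamma_\lambda\big)\big\}$,
where $\lambda$ is the unique solution in $\opint$ of
\begin{equation}
\label{e:quintic}
\frac{(\lambda^2+1)p-2\lambda q}{(1-\lambda^2)^2}-2\alpha\gamma_\lambda=0.
\end{equation}

\item Let $u_0=0$ and $v_0\neq0$.
\begin{enumerate}[(a)]
\item If $\alpha\gamma_{-1}<-\|v_0\|^2/8$, then
$P=\big\{\big(0,\frac{v_0}{1-\lambda},\gamma_\lambda\big)\big\}$,
where $\lambda$ is the unique solution in $\opint$ of
$\|v_0\|^2/(1-\lambda)^2+2\alpha\gamma_\lambda=0$.
\item If $\alpha\gamma_{-1}\geq-\|v_0\|^2/8$, then
\[
P=\menge{(u,v_0/2,\gamma_{-1})}{u\in X,\ \|u\|^2=2\alpha\gamma_{-1}+\|v_0\|^2/4}.
\]
This is a singleton exactly when $\alpha\gamma_{-1}=-\|v_0\|^2/8$.
\end{enumerate}

\item Let $u_0\neq0$ and $v_0=0$.
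\begin{enumerate}[(a)]
\item If $\alpha\gamma_{1}>\|u_0\|^2/8$, then
$P=\big\{\big(\frac{u_0}{1+\lambda},0,\gamma_\lambda\big)\big\}$,
where $\lambda$ is the unique solution in $\opint$ of
$\|u_0\|^2/(1+\lambda)^2-2\alpha\gamma_\lambda=0$.
\item If $\alpha\gamma_{1}\leq\|u_0\|^2/8$, then
\[
P=\menge{(u_0/2,v,\gamma_{1})}{v\in X,\ \|v\|^2=-2\alpha\gamma_{1}+\|u_0\|^2/4}.
\]
This is a singleton exactly when $\alpha\gamma_{1}=\|u_0\|^2/8$.
\end{enumerate}

\item Let $u_0=v_0=0$.
\begin{enumerate}[(a)]
\item If $\alpha\gamma_0>\alpha^2/\beta^2$, then
$P=\menge{(u,0,\gamma_{-1})}{u\in X,\ \|u\|^2=2\alpha\gamma_{-1}}$.
\item If $|\alpha\gamma_0|\leq\alpha^2/\beta^2$, then $P=\{(0,0,0)\}$.
\item If $\alpha\gamma_0<-\alpha^2/\beta^2$, then
$P=\menge{(0,v,\gamma_{1})}{v\in X,\ \|v\|^2=-2\alpha\gamma_{1}}$.
\end{enumerate}
In (a) and (c), the set $P$ has more than one element.
\end{enumerate}
\end{theorem}

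\begin{proof}
For $\lambda\in\opint$, set
\[
g(\lambda):=\frac{\|u_0\|^2}{(1+\lambda)^2}-\frac{\|v_0\|^2}{(1-\lambda)^2}
-2\alpha\gamma_\lambda.
\]
Taken with their signs, the first two terms are nonincreasing, and the third
is affine with slope $-2\alpha^2/\beta^2<0$. So the continuous function $g$ is strictly
decreasing. Its limits at the endpoints are
\[
g(-1):=\begin{cases}
+\infty,&u_0\neq0,\\
-\tfrac14\|v_0\|^2-2\alpha\gamma_{-1},&u_0=0,
\end{cases}
\qquad
g(1):=\begin{cases}
-\infty,&v_0\neq0,\\
\tfrac14\|u_0\|^2-2\alpha\gamma_{1},&v_0=0.
\end{cases}
\]
There are three alternatives. In each we exhibit a nonempty $K_\lambda$,
which equals $P$ by Proposition~\ref{p:key}.
\begin{enumerate}[(A)]
\item $g(-1)>0>g(1)$. By the intermediate value theorem and strict
monotonicity, $g$ has exactly one zero $\lambda\in\opint$.
The equation $g(\lambda)=0$ says that the following point lies in $\Ct$, so
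\[
K_\lambda=\Big\{\Big(\frac{u_0}{1+\lambda},\frac{v_0}{1-\lambda},
\gamma_\lambda\Big)\Big\}.
\]
\item $g(-1)\leq0$. Then $u_0=0$, so
$K_{-1}=\menge{(u,v_0/2,\gamma_{-1})}{\|u\|^2=-g(-1)}$.
\item $g(1)\geq0$. Then $v_0=0$, so
$K_{1}=\menge{(u_0/2,v,\gamma_{1})}{\|v\|^2=g(1)}$.
\end{enumerate}
Since $X\neq\{0\}$, the spheres in (B) and (C) are nonempty, and they are
singletons exactly when their radius is $0$.

This determines $P$ for every $z_0$, and it only remains to match the labels.
By the formulas for $g(\pm1)$, items (i), (ii)(a) and (iii)(a) are instances of (A).
Their equations all say that $g(\lambda)=0$; for \eqref{e:quintic}, note that
\[
(1-\lambda)^2\|u_0\|^2-(1+\lambda)^2\|v_0\|^2=(\lambda^2+1)p-2\lambda q.
\]
Items (ii)(b) and (iv)(a) are instances of (B), and items (iii)(b) and (iv)(c)
are instances of (C). In (iv)(b) we have $g(-1)\geq0\geq g(1)$, so whichever
alternative applies gives $u=v=0$, and then $\gamma=0$ by the equation of $\Ct$.
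\end{proof}

The next example shows \eqref{e:sos} at work in a set-valued case.

\begin{example}
Take $X=\RR$, $\alpha=5$, $\beta=1$ and $z_0=(0,\sqrt{32},6)$, as in
\cite[Example~3.2(iii)]{BLW}. Here $g(-1)=-18$, so (B) applies.
On the surface $u^2-v^2=10\gamma$, identity \eqref{e:sos} reads
\[
u^2+(v-\sqrt{32})^2+(\gamma-6)^2-51=2(v-\sqrt8)^2+(\gamma-1)^2.
\]
Hence the distance is $\sqrt{51}$, and it is attained exactly at
$(\pm\sqrt{18},\sqrt8,1)$.
\end{example}

\begin{remark}
The following steps of the proof in \cite{BLW} have disappeared.
\begin{enumerate}[(i)]
\item The existence proof \cite[Proposition~2.3]{BLW}, by reduction to three
variables and coercivity, and the appeal to the Lagrange multiplier rule.
Both existence and the necessity of the multiplier equations now follow from
\eqref{e:sos}.
\item The three comparisons of objective values in
\cite[Sections~3.2 and~3.4]{BLW}. Each serves to discard a stationary point with
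$|\lambda|>1$, and our argument never meets such points.
\item The separate derivative computations for the quintic and cubic equations.
These are all the equation $g=0$, and $g$ is monotone term by term as long as
its fractions are not combined.
\end{enumerate}
\end{remark}

\begin{remark}
Completeness of $X$ was not used. The assumption $X\neq\{0\}$ is implicit in
\cite{BLW}: for $X=\{0\}$ we have $P=\Ct=\{(0,0,0)\}$, whereas the sets in
(iv)(a) and (iv)(c) are empty.
\end{remark}

\section{Further results}
\label{s:further}

The alternatives (A)--(C) also give the projection onto the bilinear constraint
set $\Ca$.

\begin{corollary}
\label{c:bilinear}
Let $x_0,y_0\in X$, and write $Q:=P_{\Ca}(x_0,y_0,\gamma_0)$.
\begin{enumerate}[(i)]
\item If $y_0=-x_0$ and $\alpha\gamma_{-1}\geq-\|x_0\|^2/4$, then
\[
Q=\menge{\big(\tfrac{x_0}{2}+\tfrac{u}{\sqrt2},\,
-\tfrac{x_0}{2}+\tfrac{u}{\sqrt2},\,\gamma_{-1}\big)}
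{u\in X,\ \|u\|^2=2\alpha\gamma_{-1}+\tfrac12\|x_0\|^2}.
\]
\item If $y_0=x_0$ and $\alpha\gamma_{1}\leq\|x_0\|^2/4$, then
\[
Q=\menge{\big(\tfrac{x_0}{2}-\tfrac{v}{\sqrt2},\,
\tfrac{x_0}{2}+\tfrac{v}{\sqrt2},\,\gamma_{1}\big)}
{v\in X,\ \|v\|^2=-2\alpha\gamma_{1}+\tfrac12\|x_0\|^2}.
\]
\item In all other cases,
\[
Q=\Big\{\Big(\frac{x_0-\lambda y_0}{1-\lambda^2},
\frac{y_0-\lambda x_0}{1-\lambda^2},\gamma_\lambda\Big)\Big\},
\]
where $\lambda$ is the unique solution in $\opint$ of \eqref{e:quintic} with
$p=2\scal{x_0}{y_0}$ and $q=\|x_0\|^2+\|y_0\|^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The map $R(u,v,\gamma):=\big(\frac{u-v}{\sqrt2},\frac{u+v}{\sqrt2},\gamma\big)$
is a linear isometry of $Z$ onto itself. It carries $\Ct$ onto $\Ca$, because
$\scal{u-v}{u+v}=\|u\|^2-\|v\|^2$.
Hence $Q=R\big(P_{\Ct}(u_0,v_0,\gamma_0)\big)$, where
$u_0=(x_0+y_0)/\sqrt2$ and $v_0=(y_0-x_0)/\sqrt2$.
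These vectors satisfy $\|u_0\|^2-\|v_0\|^2=2\scal{x_0}{y_0}$ and
$\|u_0\|^2+\|v_0\|^2=\|x_0\|^2+\|y_0\|^2$.
The hypotheses of (i), (ii) and (iii) are therefore those of (B), (C) and (A),
respectively. Applying $R$ to the corresponding set $K_\lambda$ gives the
three formulas.
\end{proof}

\begin{remark}
Corollary~\ref{c:bilinear} is \cite[Theorem~4.1]{BLW} with the cases regrouped.
Indeed, when $y_0=\pm x_0$, the point in (iii) is
$\big(\frac{x_0}{1\pm\lambda},\frac{\pm x_0}{1\pm\lambda},\gamma_\lambda\big)$,
and \eqref{e:quintic} becomes
$\pm2\|x_0\|^2/(1\pm\lambda)^2=2\alpha\gamma_\lambda$.
When $x_0=y_0=0$ and $|\alpha\gamma_0|\leq\alpha^2/\beta^2$, we get
$Q=\{(0,0,0)\}$ from Theorem~\ref{t:main}(iv)(b).
\end{remark}

\begin{thebibliography}{9}

\bibitem{ACG}
C.~J. Albers, F.~Critchley and J.~C. Gower,
\emph{Explicit minimisation of a convex quadratic under a general quadratic
constraint: a global, analytic approach}, arXiv:1707.06467 (2017).

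\bibitem{BLW}
H.~H. Bauschke, M.~Krishan Lal and X.~Wang,
\emph{Projecting onto rectangular hyperbolic paraboloids in Hilbert space},
arXiv:2206.04878 (2022).

\bibitem{cubics}
H.~H. Bauschke, M.~Krishan Lal and X.~Wang,
\emph{Real roots of real cubics and optimization},
Journal of Convex Analysis 32 (2025), 119--144.

\bibitem{Elser}
V.~Elser, \emph{Learning without loss},
Fixed Point Theory and Algorithms for Sciences and Engineering 2021 (2021),
article~12.

\bibitem{GMM}
S.~Gonzalez Zerbo, A.~Maestripieri and F.~Mart\'inez Per\'ia,
\emph{Quadratic programming with one quadratic constraint in Hilbert spaces},
arXiv:2303.05204 (2023).

\bibitem{More}
J.~J. Mor\'e, \emph{Generalizations of the trust region problem},
Optimization Methods and Software 2 (1993), 189--209.

\bibitem{MS}
J.~J. Mor\'e and D.~C. Sorensen, \emph{Computing a trust region step},
SIAM Journal on Scientific and Statistical Computing 4 (1983), 553--572.

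\end{thebibliography}

\end{document}
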